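\documentclass[reqno, a4paper, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{epigraph}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator\supp{supp}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\title[Perfect Secrecy Beyond Finite Supports]{
    Perfect Secrecy Beyond Finite Supports \\[3pt]
    \small{A Threshold and a Trade-Off}
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
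Alice and Bob share side-information $Y$. Can a public signal, independent of the state $X$, tell Bob what $X$ is? For finitely-supported variables the answer is known to be yes exactly when the largest column sum $\kappa$ of the matrix $P(Y=y\mid X=x)$ is at most one. We treat arbitrary variables on standard Borel spaces, ignoring null sets of states. Alice succeeds if $\kappa<1$ and fails if $\kappa>1$. At $\kappa=1$ she succeeds if the joint law has a density with respect to the product of its marginals. Otherwise either outcome is possible, and the matrix alone does not tell which, but an extra shared coin of any nondegenerate bias always suffices. We also determine the error probabilities attainable at every positive level of maximal leakage.
\end{abstract}

\maketitle

\begin{epigraphs}
    \qitem{Three may keep a secret, if two of them are dead.}{Benjamin Franklin}
\end{epigraphs}

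\section{Introduction}

Alice observes a state $X$ and some side-information $Y$, while Bob observes only $Y$. She may announce a signal $Z$, which Eve will hear too. Her problem is to choose $Z$ so that $(Y,Z)$ determines $X$, although $Z$ is independent of $X$. The second requirement is the \textit{perfect secrecy} of \cite{shannon}. When $X$ and $Y$ are finitely supported, \cite{cfg25} prove that she can do so if and only if no column of the matrix $P(Y=y\mid X=x)$ sums to more than one. We remove the restriction on supports.\footnote{All variables take values in standard Borel spaces. This covers real numbers, vectors, sequences and continuous paths. Their distributions may be discrete, continuous, singular or mixed.}

Call the supremum of the column sums, after a null set of states has been discarded, the \textit{load}. We find that Alice's problem is solvable whenever the load is below one, and never when it is above one. At load exactly one, it is solvable if $P_{XY}$ is absolutely continuous with respect to $P_X\otimes P_Y$. Without that assumption the finite theorem does not extend. If $X$ and $Y$ are the projections on two distinct axes of a uniform point of the circle, the load is one, and Alice succeeds if and only if the angle between the axes is a rational multiple of $\pi$. We do not classify all distributions on this boundary, and we show that no test of the matrix alone can. But the obstruction is fragile. For every joint distribution, load at most one is \textit{necessary and sufficient} once Alice is allowed an arbitrarily small error, or an arbitrarily small leak, or one extra shared coin of arbitrarily small entropy. These statements follow from a description of the trade-off between Bob's error and Eve's information.

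Necessity comes from counting, as it does in the finite case. Fix $y$. The signals that make Bob answer $x$ and those that make him answer $x'$ are disjoint. Each of these sets must be likely enough to serve its own state, and secrecy makes them all fit under a single probability measure.

Sufficiency takes more work, because the Birkhoff--von Neumann Theorem, on which the finite proof rests, is false for measurable matrices. We prove a substitute. A Borel matrix whose row sums are at most one, and whose column sums are at most some $c<1$, is almost everywhere the exact average of Borel matchings. Rows and columns may have infinitely many nonzero entries, and the underlying measure is arbitrary. This handles the atoms of $Y$ given $X$. A separate construction handles the atomless part, and it can be run alongside the first without confusing Bob.

The closest work is that of \cite{cfg25}. Its expanded version \citep{cfg26} characterizes partial disclosure as well, and still assumes finite supports. It credits the case of a square matrix to \cite{iwamoto}, and necessity for an independent key to \cite{ho}. \cite{cheng} add a plausible-deniability constraint. Our measure of leakage is due to \cite{issa}, who study it asymptotically for a uniform, independent key. Successive binary announcements, which we use for the atomless part, also appear in a recent study of public communication in games.\footnote{\textit{Public vs Private Communication in Bayesian Games}, arXiv:2612.43542.}

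Related work in measurable combinatorics begins with the $2$-regular graph without a measurable perfect matching of \cite{laczkovich}. Our circle example adapts his obstruction. Approximate decompositions into matchings are given by \cite{paunescu}, \cite{toth} and \cite{grebik}, and for hyperfinite one-ended graphings by \cite{bks}. Extending the work of \cite{lyons} to non-invariant measures, \cite{bbw} use random Borel matchings to cover almost all of one side of a locally finite bipartite graph, when every degree on that side exceeds every degree on the other. Alice needs more than one matching or an approximate decomposition, since her matchings must average to $P_{Y\mid X}$ exactly. Our decomposition provides this, and implies the covering theorem just quoted.

Economic models routinely have continuous states and signals, and an exact independence constraint need not survive discretization. Our results say when the finite answer can be trusted in such models.

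\section{The Theorems}

Let $X$ and $Y$ take values in standard Borel spaces $\cX$ and $\cY$, with joint distribution $P_{XY}$. Fix a regular conditional distribution $P_{Y\mid X}$ and write
\[
    a(x,y)=P_{Y\mid X}(\{y\}\mid x).
\]
This is a Borel function, which we regard as a matrix with rows $x$ and columns $y$. Its rows sum to at most one. Alice chooses a standard Borel space for $Z$ and a joint distribution $Q_{XYZ}$.

\begin{definition}
$Q_{XYZ}$ is \textbf{consistent} if $Q_{XY}=P_{XY}$.
\end{definition}

A consistent distribution amounts to a rule for drawing $Z$ after seeing $(X,Y)$.

\begin{definition}
For $\varepsilon\in[0,1]$, $Q_{XYZ}$ is \textbf{$\varepsilon$-informative} if some Borel decoder $D$ has $Q\big(D(Y,Z)\neq X\big)\leq\varepsilon$.
\end{definition}

At $\varepsilon=0$ this says that $Q_{X\mid YZ}$ is almost surely degenerate.

\begin{definition}
For $1\leq L<\infty$, $Q_{XYZ}$ is \textbf{$L$-secret} if $Q_{XZ}\leq L\,(P_X\otimes\nu)$ for some probability measure $\nu$.
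\end{definition}

At $L=1$ the two measures must be equal, which is perfect secrecy. For finite variables the least valid $L$ is $\sum_z\max_x Q_{Z\mid X}(z\mid x)$, whose logarithm is the maximal leakage of \cite{issa}. Alice's problem is \textit{solvable} if some $Q_{XYZ}$ is consistent, $0$-informative and $1$-secret.

\begin{definition}
The \textbf{load} of $P_{XY}$ is
\[
    \kappa=\min_{\cX_0}\ \sup_{y\in\cY}\ \sum_{x\in\cX_0}a(x,y)\ \in[0,\infty],
\]
where $\cX_0$ ranges over Borel sets with $P_X(\cX_0)=1$.
\end{definition}

An uncountable sum means the supremum of its finite partial sums. The minimum is attained, by intersecting a minimizing sequence, and it does not depend on the version of $P_{Y\mid X}$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
    \item If Alice's problem is solvable, then $\kappa\leq1$.
    \item It is solvable if $\kappa<1$. It is also solvable if $\kappa=1$ and $P_{XY}\ll P_X\otimes P_Y$.
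    \item Let $\Theta$ be a uniform angle, $\alpha\in(0,\pi)$, $X=\cos\Theta$ and $Y=\cos(\Theta-\alpha)$. Then $\kappa=1$, and the problem is solvable if and only if $\alpha/\pi$ is rational.
\end{enumerate}
\end{theorem}

The second theorem allows errors and leaks. In it, $\rho(x,y)$ stands for the probability that Bob is served correctly at $(x,y)$.

\begin{theorem}\label{thm:tradeoff}
Let $\varepsilon\in[0,1]$ and $L>1$. A consistent, $\varepsilon$-informative, $L$-secret distribution exists if and only if some Borel function $\rho:\cX\times\cY\to[0,1]$ satisfies
\begin{equation}\label{eq:rho}
    \E\,\rho(X,Y)\geq1-\varepsilon
    \qquad\text{and}\qquad
    \sup_{y\in\cY}\ \sum_{x\in\cX}\rho(x,y)\,a(x,y)\leq L .
\end{equation}
For $L=1$ the condition remains necessary. It is then sufficient if the second inequality is strict, or if $P_{XY}\ll P_X\otimes P_Y$.
\end{theorem}

We use two lemmas, whose proofs come after that of the theorems. A \textit{matching} is a subset of $\cX\times\cY$ with at most one element in each row and in each column. We write $\lambda$ for the law of a sequence of independent fair bits.

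\begin{lemma}\label{lem:bvn}
Let $f:\cX\times\cY\to[0,1]$ be Borel, with all row and column sums at most one, and let $m$ be a Borel probability measure on $\cX\times\cY$. Suppose that the column sums have supremum below one, or the row sums do, or $\{f>0\}$ is countable. Then there are a standard Borel probability space $(\Omega,\nu)$ and a Borel set $M\subseteq\Omega\times\{f>0\}$ such that every section $M_\omega$ is a matching and
\begin{equation}\label{eq:bvn}
    \nu\{\omega:(x,y)\in M_\omega\}=f(x,y)
    \qquad\text{for $m$-almost every }(x,y).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:atomless}
Suppose $P_{Y\mid X}(\,\cdot\mid x)$ is atomless for almost every $x$. Then Alice can draw a signal $U\in\{0,1\}^\N$, independent of $X$ and with law $\lambda$, such that $X=D_0(Y,U)$ almost surely for some Borel $D_0$. Moreover, $(Y,U)$ almost surely lies in a Borel set $S$ with $\lambda\{u:(y,u)\in S\}=0$ for every $y$.
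\end{lemma}

The set $S$ lets Bob tell a real message from pure noise, although Eve cannot.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:tradeoff}]
Observe first that for $\varepsilon=0$, a function $\rho$ satisfying \eqref{eq:rho} exists if and only if $\kappa\leq L$. Indeed, if $\rho(X,Y)=1$ almost surely, then for almost every $x$ we have $\rho(x,y)=1$ at every $y$ with $a(x,y)>0$. Conversely, take $\rho(x,y)=\mathbf{1}_{\cX_0}(x)$ for a set $\cX_0$ attaining $\kappa$; the supremum in \eqref{eq:rho} is then $\kappa$. So parts (a) and (b) of Theorem \ref{thm:main} follow from Theorem \ref{thm:tradeoff}. We prove that theorem, and then part (c).

\medskip
{\bf(Necessity)}. Let $Q$ be consistent, $\varepsilon$-informative with decoder $D$, and $L$-secret with measure $\nu$. Let $Q_x$ be the law of $(Y,Z)$ obtained by composing $P_{Y\mid X}(\,\cdot\mid x)$ with a fixed version of $Q_{Z\mid XY}$. There is a Borel set $\cX_0$ of full measure on which the $Z$-marginal of $Q_x$ is at most $L\nu$, since this need only be checked on a countable generating algebra. Put
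\[
    \Phi(x,y)=\{z:D(y,z)=x\},
    \qquad
    \rho(x,y)=\mathbf{1}_{\cX_0}(x)\,Q_{Z\mid XY}\big(\Phi(x,y)\mid x,y\big).
\]
Then $\E\,\rho(X,Y)=Q(D(Y,Z)=X)\geq1-\varepsilon$. For every $y$,
\[
\begin{aligned}
    \sum_{x\in\cX}\rho(x,y)\,a(x,y)
    &=\sum_{x\in\cX_0}Q_x\big(\{y\}\times\Phi(x,y)\big)
    &&\text{(definition of $Q_x$)}\\
    &\leq L\sum_{x\in\cX_0}\nu\big(\Phi(x,y)\big)
    &&\text{($L$-secrecy)}\\
    &\leq L
    &&\text{(the sets $\Phi(x,y)$ are disjoint).}
\end{aligned}
\]

\medskip
{\bf(Sufficiency)}. Let $\rho$ satisfy \eqref{eq:rho} and put $f=\rho a/L$. Its row and column sums are at most one, and Lemma \ref{lem:bvn} applies in each of the three cases of the theorem. If $L>1$, the row sums are at most $1/L$. If the second inequality in \eqref{eq:rho} is strict, the column sums have supremum below one. If $P_{XY}\ll P_X\otimes P_Y$, then outside a Borel null set of $x$, every atom of $P_{Y\mid X}(\,\cdot\mid x)$ is an atom of $P_Y$. Set $\rho=0$ on the exceptional rows. Then $f$ has countably many nonzero columns, each of them summable, so $\{f>0\}$ is countable.

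Take $(\Omega,\nu)$ and $M$ from Lemma \ref{lem:bvn}, with $m=P_{XY}$. Write
\[
    \Omega_{xy}=\{\omega:(x,y)\in M_\omega\},
    \qquad
    \Omega^0_x=\Omega\setminus\bigcup_y\Omega_{xy},
    \qquad
    r(x)=\sum_yf(x,y).
\]
For almost every $x$, the equality in \eqref{eq:bvn} holds at every atom $y$ of $P_{Y\mid X}(\,\cdot\mid x)$, and at other $y$ both sides vanish. For such $x$ we have $\nu(\Omega_{xy})=f(x,y)$ for all $y$, and $\nu(\Omega_x^0)=1-r(x)$.

Conditional on the event $\{a(X,Y)=0\}$, the law of $Y$ given $X$ is atomless. Apply Lemma \ref{lem:atomless} to this conditioned distribution, obtaining a rule for $U$, a decoder $D_0$ and a set $S$. If the event is null, take $S=\varnothing$.

Alice announces $Z=(\omega,U)$. Given $(x,y)$, she draws the two parts independently:
\begin{itemize}
    \item If $a(x,y)>0$, she \textit{selects} the pair with probability $\rho(x,y)$. Otherwise she does not select it. She draws $\omega$ from $\nu(\,\cdot\mid\Omega_{xy})$ if the pair is selected, and from $\nu(\,\cdot\mid\Omega^0_x)$ if it is not.
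    \item She draws $U$ by the rule of Lemma \ref{lem:atomless} if $a(x,y)=0$, and from $\lambda$ if $a(x,y)>0$.
\end{itemize}
Given $X=x$, the probability that $Y=y$ and the pair is selected is $Lf(x,y)$. The probability that no pair is selected is $1-Lr(x)\leq 1-r(x)$. So almost surely she conditions on a set of positive measure, and the rule defines a consistent distribution.

For secrecy, condition on $X=x$. On the event $a(x,Y)>0$, the sequence $U$ is independent noise with law $\lambda$. On the event $a(x,Y)=0$, it has law $\lambda$ by Lemma \ref{lem:atomless}, and it is independent of $\omega$, whose law there does not depend on $Y$. Hence
\[
    Q_{Z\mid X}(\,\cdot\mid x)
    =\Big(L\,\nu|_{\Omega\setminus\Omega^0_x}+\frac{1-Lr(x)}{1-r(x)}\,\nu|_{\Omega^0_x}\Big)\otimes\lambda
    \ \leq\ L\,(\nu\otimes\lambda),
\]
where the second summand is absent if $r(x)=1$.

Bob answers $D_0(Y,U)$ if $(Y,U)\in S$. Otherwise he answers with the row matched to $Y$ in $M_\omega$, or with a fixed state if there is none. This decoder is Borel, since a Borel set whose sections have at most one point is the graph of a Borel map with Borel domain. On $\{a(X,Y)=0\}$ he is almost surely right. On $\{a(X,Y)>0\}$ we have $(Y,U)\notin S$ almost surely, so he is right whenever the pair is selected. His error probability is at most $\E[1-\rho(X,Y)]\leq\varepsilon$.

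\medskip
{\bf(The circle)}. Consider the reflections $\sigma(\theta)=-\theta$ and $\sigma'(\theta)=2\alpha-\theta$. Knowing $X$ leaves two equally likely angles, exchanged by $\sigma$. Knowing $Y$ leaves two, exchanged by $\sigma'$. Each row with $|x|<1$ has two nonzero entries, both $1/2$. Among these rows, the column $y=\cos\theta$ has nonzero entries only at $x=\cos(\alpha\pm\theta)$. For almost every $\theta$ these two rows are distinct and belong to any given set of full measure. So $\kappa=1$.

If $\alpha=\pi p/q$ with $p,q$ positive integers, let $Z$ be the sign of $\sin(q\Theta)$. Both reflections reverse this sign. Thus $Z$ is a fair coin given $X$, and it tells Bob which of his two angles is correct.

Now let $\alpha/\pi$ be irrational, and suppose there is a solution with decoder $D$. Put
\[
    A_z=\{\theta:D(\cos(\theta-\alpha),z)=\cos\theta\}.
\]
Whether $\theta\in A_z\cup\sigma A_z$ depends only on $(\cos\theta,z)$. The corresponding event about $(X,Z)$ has probability one, because Bob is right. As $X$ and $Z$ are independent, $A_z\cup\sigma A_z$ has full measure in the circle for almost every $z$. Fix such a $z$. The angles $\theta$ and $\sigma'\theta$ give the same $Y$ and, with finitely many exceptions, different $X$. So $A_z\cap\sigma'A_z$ is finite. Together, these facts force $A_z$ to have measure $1/2$, and both $\sigma A_z$ and $\sigma'A_z$ to equal its complement up to null sets. Then $A_z$ is invariant, up to a null set, under $\sigma'\sigma$. This is the rotation by $2\alpha$, which is ergodic, so we have a contradiction.
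\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bvn}]
View $E=\{f>0\}$ as the edge set of a bipartite graph on $\cX\sqcup\cY$. Every vertex has countably many edges. We rely on two standard facts. First, a Borel set with countable sections is a countable union of graphs of Borel partial maps with Borel domains \citep[Theorem 18.10]{kechris}. We can therefore enumerate the edges at each vertex in a Borel way, which makes all the sums, distances and local choices below Borel. Second, a Borel graph of bounded degree has a Borel maximal independent set \citep[Section 4]{kst}.

In this proof, a \textit{matrix} is a nonnegative Borel function $g$, vanishing off $E$, such that $\partial g(v):=\sum_{e\ni v}g(e)\leq1$ at every vertex $v$. We identify matchings with their indicators. A \textit{random} matrix takes countably many values, and its expectation is taken entry by entry. We measure how far $g$ is from being a matching by
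\[
    V(g)=\int g(1-g)\,dm,
    \qquad\text{so that}\qquad
    |V(g)-V(g')|\leq\int|g-g'|\,dm .
\]
In the steps below $f$ denotes a general matrix. Step 1 approximates it by an average of matchings. Steps 2 to 4 turn this into an exact average of matrices that are nearly matchings. Step 5 iterates.

\medskip
\textit{Step 1. For every matrix $f$ there are random matchings $M_n$ with $\E M_n\leq f$ and $\E M_n\to f$ pointwise.}

We use the Euler partitions of \cite{gabow}, with random cuts. Let $H$ be a Borel multigraph between $\cX$ and $\cY$ with degrees at most $2d$, and let $J\geq1$. At each vertex, pair off the incident edges, leaving at most one unpaired. Let $\Gamma$ be the graph whose nodes are the edges of $H$, two nodes being adjacent when they are paired. It has degrees at most two. Its cycles are even, since pairings at rows and at columns alternate. Choose a Borel set $C$ of nodes that is maximal subject to having mutual distances above $2J$. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and delete the nodes at distance exactly $j$ from $C$.

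The remaining components are finite. Otherwise one of them would contain a ray $t_0,t_1,\dots$. By maximality, $C$ has a node within distance $2J$ of $t_{2J}$, and this node must be some $t_i$. But then $t_{i+j}$ is at distance exactly $j$ from $C$, and was deleted.

Colour each remaining node by the parity of its distance from the least node of its component, in a fixed Borel linear order. Keep one colour, chosen by a fair coin. At most one edge from each pair is kept, so the degrees are now at most $d$. Each edge of $H$ is kept with probability between $(1-1/J)/2$ and $1/2$.

Start with $\lfloor2^nf(e)\rfloor$ copies of each edge $e$, so that degrees are at most $2^n$, and perform this halving $n$ times with $J=n^2$. The result is a matching $M_n$. At most one copy of $e$ survives, so
\[
    (1-1/n)\,2^{-n}\lfloor2^nf(e)\rfloor\ \leq\ \E M_n(e)\ \leq\ f(e).
\]

This step already proves the lemma when $E$ is countable. The matchings then form a closed subset $\Omega$ of the compact space $\{0,1\}^E$, and we take for $\nu$ a weak limit point of the laws of the $M_n$.

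\medskip
\textit{Step 2. For every matrix $f$ and $\eta\in(0,1)$ there is a random matrix $u$ with}
\[
    \E u\leq f,\qquad
    \E\,\partial u(v)\geq\partial f(v)-3\eta\ \text{ for every }v,\qquad
    \E V(u)\leq3\eta .
\]

The gain over Step 1 is that the second bound is uniform in $v$. For each $v$ choose a finite set $N(v)$ of neighbours such that the edges from $v$ to its other neighbours have total $f$-weight at most $\eta$. Let
\[
    B_n=\{v:\partial f(v)-\E\,\partial M_n(v)>\eta\}.
\]
By dominated convergence, each vertex lies in only finitely many $B_n$. Let $d_n(v)$ be the least $k$ for which there is a sequence $v=v_0,\dots,v_k\in B_n$ with $v_{i+1}\in N(v_i)$, or $\infty$ if there is none. Put $\beta_n(v)=\max\{1-\eta\,d_n(v),0\}$. Then:
\begin{enumerate}[label=(\roman*)]
    \item $\beta_n=1$ on $B_n$;
    \item $\beta_n(v')\leq\beta_n(v)+\eta$ for $v'\in N(v)$;
    \item for each $v$, $\beta_n(v)=0$ for all large $n$, because only finitely many vertices can be reached from $v$ in at most $1/\eta$ steps.
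\end{enumerate}
For an edge $e$, let $\beta_n(e)$ be the larger of the values at its endpoints. Define
\[
    w_n(e)=\beta_n(e)f(e)+(1-\beta_n(e))M_n(e).
\]
At a vertex $v$, the first terms sum to at most $\beta_n(v)+2\eta$, by (ii) and the choice of $N(v)$. The second terms sum to at most $1-\beta_n(v)$. So $w_n/(1+2\eta)$ is a random matrix. Next,
\[
    f-\E w_n=(1-\beta_n)(f-\E M_n)\geq0 .
\]
The sum of this quantity at $v$ is zero if $v\in B_n$, by (i), and at most $\eta$ otherwise. Thus $u=w_n/(1+2\eta)$ satisfies the first two bounds for every $n$. By (iii), for each fixed $e$ and all large $n$ we have $u(e)\in\{0,1/(1+2\eta)\}$, so that $u(e)(1-u(e))\leq2\eta$. By bounded convergence, the third bound holds for large $n$.

\medskip
Call a matrix \textit{full} if all its row sums equal one. Call it \textit{slack} if it is full and its column sums have supremum below one.

\medskip
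\textit{Step 3. For every slack $f$ and $\tau>0$ there is a random full matrix $g$ with}
\[
    \E g\leq2f,\qquad
    \E\,\partial g(y)\geq\partial f(y)-\tau\ \text{ for every }y\in\cY,\qquad
    \E V(g)\leq\tau .
\]

Let $c<1$ bound the column sums of $f$, and take $u$ from Step 2 with $\eta=1/n$. We fill the rows of $u$ with multiples of the rows of $f$, shrinking $u$ in each column to make room. Shrinking reopens other rows, so the multiples must solve a fixed-point equation. For bounded Borel $q:\cX\to\mathbb{R}$, put
\[
    (Tq)(x)=\sum_yu(x,y)\sum_{x'}f(x',y)\,q(x'),
    \qquad
    p(x)=1-\partial u(x).
\]
The operator $T$ has norm at most $c$ in the supremum norm, and $q\mapsto p+Tq$ preserves $[0,1]$-valued functions. Hence $\psi=\sum_{k\geq0}T^kp$ takes values in $[0,1]$ and solves $\psi=p+T\psi$. Define
\[
    \varphi(y)=\sum_xf(x,y)\psi(x)\in[0,1],
    \qquad
    g(x,y)=\psi(x)f(x,y)+(1-\varphi(y))\,u(x,y).
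\]
The row and column sums are
\[
\begin{aligned}
    \partial g(x)&=\psi(x)+\partial u(x)-(T\psi)(x)=1,\\
    \partial g(y)&=\varphi(y)+(1-\varphi(y))\,\partial u(y)\ \in[\partial u(y),1].
\end{aligned}
\]
So $g$ is a full matrix. The first bound follows from $g\leq f+u$, and the second holds once $3/n\leq\tau$.

For the third, we let $n\to\infty$, keeping in mind that $u$, $p$ and $T$ are random and depend on $n$. We claim that $\E\,T^kp(x)\to0$ for every $k$ and $x$. For $k=0$, Step 2 gives $\E\,p(x)\leq3/n$. Both $u(x,y)$ and $\sum_{x'}f(x',y)T^kp(x')$ lie in $[0,1]$, and $\E u\leq f$. Therefore
\[
    \E\,T^{k+1}p(x)\leq\sum_y\min\Big\{f(x,y),\ \sum_{x'}f(x',y)\,\E\,T^kp(x')\Big\},
\]
and the claim follows by induction and dominated convergence. Since $T^kp\leq c^k$, we obtain $\E\,\psi(x)\to0$ for every $x$, and then $\E\,\varphi(y)\to0$ for every $y$. Finally, $|g(x,y)-u(x,y)|\leq\psi(x)+\varphi(y)$, so
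\[
    \E V(g)\leq\frac3n+\int\big(\E\,\psi(x)+\E\,\varphi(y)\big)\,dm\ \longrightarrow\ 0 .
\]

\medskip
\textit{Step 4. For every slack $f$ and $\delta>0$ there is a random full matrix $g$ with $\E g=f$ and $\E V(g)\leq\delta$.}

Let $c<1$ bound the column sums of $f$, and choose $\tau_k>0$ with $\sum_{k\geq1}\tau_k<\min\{\delta,1-c\}$. Put $f_0=f$. Given a slack $f_{k-1}$, apply Step 3 to it with $\tau=\tau_k$ to obtain $g_k$, and set
\[
    f_k=2f_{k-1}-\E g_k .
\]
This function is nonnegative and its rows sum to one. Its column sums satisfy
\[
    \partial f_k(y)\leq\partial f_{k-1}(y)+\tau_k\leq c+\tau_1+\dots+\tau_k<1 .
\]
So $f_k$ is slack and the recursion continues. For every $K$ we have $f=\sum_{k\leq K}2^{-k}\,\E g_k+2^{-K}f_K$, and the last term tends to zero. Let $g$ be $g_k$ with probability $2^{-k}$.

\medskip
\textit{Step 5. The lemma holds for slack $f$.}

Put $F_0=f$. Given a slack $F_{k-1}$, draw $G_k$ as in Step 4, with mean $F_{k-1}$ and $\delta=2^{-k}$, and set
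\[
    F_k=(1-2^{-k})\,G_k+2^{-k}F_{k-1}.
\]
The second term ensures that $F_k$ is slack again. Also $|F_k-G_k|\leq2^{-k}$, so $\E V(F_k)\leq2^{1-k}$. Each draw has countably many outcomes. The sequences $\omega$ of outcomes thus form a standard Borel probability space $(\Omega,\nu)$, and $F_k(\omega,e)$ is jointly Borel.

For each $e$, the sequence $F_k(\,\cdot\,,e)$ is a bounded martingale. It converges almost surely to a limit $F_\infty(\,\cdot\,,e)$ with mean $f(e)$. By bounded convergence,
\[
    \int\E\big[F_\infty(1-F_\infty)\big]\,dm=\lim_k\E V(F_k)=0 .
\]
So for $m$-almost every $e$, the limit is almost surely $0$ or $1$. The Borel set
\[
    M=\{(\omega,e):F_k(\omega,e)\to1\}
\]
therefore satisfies \eqref{eq:bvn}. Every $M_\omega$ is a matching, because two entries at the same vertex cannot both tend to one.

\medskip
It remains to drop fullness. Suppose the column sums of $f$ are at most $c<1$. Give each row $x$ two new columns of its own, each with entry $(1-\partial f(x))/2$. The enlarged matrix is full, with column sums at most $\max\{c,1/2\}$. Apply Step 5 to it and delete the new columns. If instead the row sums have supremum below one, exchange the roles of $\cX$ and $\cY$.
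\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:atomless}]
Identify $\cX$ and $\cY$ with Borel subsets of $\{0,1\}^\N$, and write $X_i$ for the $i$-th digit of $X$. Let $i(1),i(2),\dots$ list every index infinitely often. Alice sends one bit at a time, each time padding a digit of $X$ with a bit hashed from $Y$.\footnote{The second-moment estimate below is the one behind the leftover hash lemma \citep{ill}.}

Suppose $U_1,\dots,U_{n-1}$ have been constructed, and let $W=(X,U_1,\dots,U_{n-1})$. These bits have finitely many possible values, so the law of $Y$ given $W$ is almost surely absolutely continuous with respect to its law given $X$. It is therefore atomless. For $s\in\{0,1\}^k$, let $\pi_s$ be the probability, given $W$, that $Y$ begins with $s$. Then $\sum_s\pi_s^2$ is the probability that two conditionally independent copies of $Y$ share their first $k$ digits. It decreases to zero as $k\to\infty$.

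Label the strings $s$ with independent fair bits, and let $h(y)$ be the label of the first $k$ digits of $y$. Averaged over the labels,
\[
    \E\Big[\big(\Pr(h(Y)=1\mid W)-\tfrac12\big)^2\Big]
    \quad\text{equals}\quad
    \tfrac14\,\E\sum_s\pi_s^2 .
\]
Hence some $k$ and some fixed labelling give a Borel map $h_n:\cY\to\{0,1\}$ for which $q=\Pr(h_n(Y)=1\mid W)$ satisfies $\E|q-\frac12|\leq2^{-n}$.

Alice knows $q$. Whenever $h_n(Y)$ takes its more likely value, she flips it with probability $|q-\frac12|/\max\{q,1-q\}$. The resulting bit $C_n$ is exactly fair given $W$, and $\Pr(C_n\neq h_n(Y))\leq2^{-n}$. She sends
\[
    U_n=C_n\oplus X_{i(n)},
\]
where $\oplus$ is addition modulo two. This is a fair bit independent of $W$. It follows that $U$ has law $\lambda$ and is independent of $X$.

By the Borel--Cantelli Lemma, almost surely $U_n\oplus h_n(Y)=X_{i(n)}$ for all large $n$. Let $S$ be the set of $(y,u)$ such that, for every $i$, the bits $u_n\oplus h_n(y)$ are eventually constant along $\{n:i(n)=i\}$. Let $D_0$ return the sequence of these constants when it exists and lies in $\cX$, and a fixed state otherwise. Then almost surely $(Y,U)\in S$ and $D_0(Y,U)=X$. For fixed $y$, the bits $u_n\oplus h_n(y)$ are independent and fair under $\lambda$, so $\lambda\{u:(y,u)\in S\}=0$.
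\end{proof}

Although $\kappa\leq1$ does not always give an exact solution, it characterizes three ways of coming arbitrarily close to one.

\begin{corollary}\label{cor:equiv}
For every $P_{XY}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
    \item $\kappa\leq1$.
    \item For every $\varepsilon\in(0,1)$, some consistent distribution is $\varepsilon$-informative and $1$-secret.
    \item For every $L>1$, some consistent distribution is $0$-informative and $L$-secret.
    \item For every $p\in(0,1)$, Alice's problem is solvable with side-information $(Y,B)$, where $B$ is a bit independent of $(X,Y)$ with mean $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
At $\varepsilon=0$, condition \eqref{eq:rho} says that $\kappa\leq L$, so (a) and (c) are equivalent. The load for $(Y,B)$ is $\max\{p,1-p\}\,\kappa$, so (a) and (d) are equivalent by Theorem \ref{thm:main}. Given (a), take $\rho=(1-\varepsilon)\mathbf{1}_{\cX_0}$ in Theorem \ref{thm:tradeoff}, with $\cX_0$ attaining $\kappa$, to obtain (b). Given (b), take $\rho_n$ satisfying \eqref{eq:rho} with $\varepsilon=2^{-n}$ and $L=1$. Then $\rho_n(X,Y)\to1$ almost surely. So $\liminf_n\rho_n$ satisfies \eqref{eq:rho} with $\varepsilon=0$ and $L=1$, which gives (a).
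\end{proof}

Absolute continuity holds whenever $X$ or $Y$ is discrete, the pair has a joint density, or its mutual information is finite. In all these cases Alice's problem is solvable if and only if $\kappa\leq1$. Finite supports give the theorem of \cite{cfg25}. Independent $X$ and $Y$ give $\kappa=\#\supp X\cdot\max_yP(Y=y)$, with $\infty\cdot0=0$. For a uniform key on a finite set this is Shannon's condition. It also shows that a state that is not finitely supported can be sent with an independent key exactly when that key is atomless.

Theorem \ref{thm:tradeoff} adds to the finite theorem even on finite supports, where it holds for all $L\geq1$. There the columns in \eqref{eq:rho} can be optimized separately. The least error is attained by filling each column, up to total $L$, in decreasing order of $P_X(x)$. On any supports, if $1<\kappa<\infty$, the least $L$ at which Bob can be made certain is exactly $\kappa$.

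We leave exact solvability unclassified when $\kappa=1$ and $P_{XY}\not\ll P_X\otimes P_Y$. This includes matrices whose column sums are all below one but have supremum one. No criterion invariant under arbitrary relabelling of rows and columns can settle the whole boundary. To see this, let $\alpha/\pi$ be irrational. After countably many rows and columns are removed, the graph of the matrix in Theorem \ref{thm:main}(c) consists of continuum many two-way infinite paths, with all entries $1/2$. The same is true for $X=\Theta$ and $Y=\Theta+B\alpha \pmod{2\pi}$, where $B$ is an independent fair bit. The first problem has no solution, while $Z=B$ solves the second.

Finally, the load depends on the prior $P_X$ only through its null sets. Our signals, unlike those of the finite construction, may depend on the prior itself.

\section{Conclusion}

The column sums that govern perfect secrecy for finite variables also locate the threshold for all variables on standard Borel spaces. Only the atoms of the side-information, given the state, limit what Alice can do. Below the threshold she can inform Bob exactly while telling Eve nothing, and above it she cannot. On the threshold a new obstruction, one of measurability, can stop her. Any tolerance for error or leakage removes it, as does a single extra coin shared with Bob.

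\end{document}
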